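# Sharp Structural Stability of Topological Schrödinger Bridges and Minimax Reference Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological Schrödinger bridges generate graph signals by steering a graph-filtered reference diffusion from noise to data. The graph is rarely known exactly, so one wants to know how its errors affect the generated signals, and which reference filter best limits the effect. Existing guarantees are upper bounds that contain the Lipschitz constants of a trained network. Here we analyze the bridge itself, with no regularity assumed of the data and at every noise level, including zero. For every reference filter and every number of nodes $N\ge6$, we determine the worst-case sensitivity of the generated signal up to a factor of $60$: it is $N$ times an explicit functional of the frequency response. We then solve the filter design problem. Under a Dirichlet energy tolerance $\eta$, the minimax sensitivity is of order $N\eta^{-1/2}/\log(2/\eta)$, and an explicit Chebyshev filter of order $\lceil\eta^{-1/2}\rceil$ attains this rate. Heat diffusion has sensitivity of order $N\eta\,e^{1/(e\eta)}$, and every filter of fixed order is exponentially sensitive as well.

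## I. Introduction

Brain activity, traffic and many other measurements are signals on a network, and a generative model for them benefits from knowing that network. In practice the network is estimated. Two slightly different estimates should turn the same random seed into nearly the same signal.

**Bridges and reference filters.** The topological Schrödinger bridge of Yang [1] is the process that joins a source law to the data law while staying closest to a diffusion with drift $h(\mathbf L)\mathbf x$. Here $\mathbf L$ is a graph Laplacian and $h$ is a filter chosen by the user. Its zero-noise limit is what topological flow matching learns under the optimal transport coupling [2]. The usual reference is heat diffusion, $h(\lambda)=-\kappa\lambda$.

**Stability and filter design.** Schmidt and Mateos [3] asked how to choose $h$ so that generation is robust to graph errors; see also [4], [5]. Building on [6], they bound the Wasserstein error of a model whose corrective drift is a graph neural network (GNN). They then minimize one factor of that bound, the integral Lipschitz constant of $h$, under a smoothing constraint. The other factors include the stability constant of the GNN and the exponential of its one-sided Lipschitz constant. These depend on $h$ in an unknown way, since the drift to be learned does, and for clustered data the exact drift need not be Lipschitz. This leaves open whether the bridge itself is stable, and how much stability must be given up for smoothing.

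**Innovations in context.** Entropic transport plans are stable in the cost or reference [7], [8], and entropic maps are stable in the target [9], but with constants that diverge as the noise vanishes. At zero noise, a change of graph amounts to a linear deformation of the target. For irregular targets the general theory then gives Hölder bounds in $L^2$ [10]–[13], whose optimal exponent is $1/3$ for uniform sources on convex bodies [11]. None of these results identifies the role of the filter. Our contributions are as follows.

1. We prove that transport plans from a well-conditioned log-concave source are Lipschitz in the cost matrix. The estimate is explicit, independent of the noise level, and needs only a second moment of the target (Theorem 1).
2. We determine the structural sensitivity of the bridge for every filter and graph size $N\ge 6$, up to an absolute constant (Theorem 2).
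3. We find the minimax stability–smoothness tradeoff, construct filters that attain it, and show that heat diffusion is exponentially worse (Theorem 3).

The analytic tool is a matrix-valued Brascamp–Lieb inequality of the kind proved by Cordero-Erausquin [14] for the Nakano log-concave weights of Raufi [15]. We prove the instance we need in full. Scalar log-concavity and covariance inequalities were applied to entropic transport in [16], [17].

**Paper outline.** Section II defines the bridge and its sensitivity. Section III states the stability results and Section IV treats filter design. Section V evaluates the formulas, and Section VI discusses their scope. Proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Graph Filters and Relative Perturbations

A graph on $N$ nodes is a symmetric nonnegative weight matrix $\mathbf W$ with positive degrees; self-loops are allowed. Its normalized Laplacian $\mathbf L=\mathbf I-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ has spectrum in $[0,2]$. A normalized Laplacian $\widetilde{\mathbf L}$ is an *$\varepsilon$-perturbation* of $\mathbf L$ if, for some symmetric $\mathbf E$,

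$$\widetilde{\mathbf L}=\mathbf L+\tfrac12(\mathbf E\mathbf L+\mathbf L\mathbf E)+\mathbf R,\qquad \|\mathbf E\|_2\le\varepsilon,\quad\|\mathbf R\|_2\le\varepsilon^2.\tag{1}$$

With $\mathbf R=\mathbf 0$ this is the relative model of [3], [6], after node labels are aligned. The remainder lets the kernel of $\mathbf L$ move, as it does when degrees change.

Write $f[\lambda,\mu]=(f(\lambda)-f(\mu))/(\lambda-\mu)$. The integral Lipschitz constant is $C_{\rm IL}(f)=\sup_{\lambda\ne\mu}\frac{\lambda+\mu}2|f[\lambda,\mu]|$. Let $\rho(u)=u/\sinh u$, with $\rho(0)=1$. To a continuous response $h:[0,2]\to\mathbb R$ we attach

$$m=\rho\circ h,\qquad w=1/m,\qquad \bar w=\max_{[0,2]}w.$$

We call $h$ a *filter* if $m$ is Lipschitz. All polynomials qualify.

### B. Topological Schrödinger Bridge

The reference is $d\mathbf y_t=\mathbf H\mathbf y_t\,dt+\sigma\,d\mathbf w_t$ with $\mathbf H=h(\mathbf L)$. In the logarithm of its transition density from $\mathbf x$ at time $0$ to $\mathbf y$ at time $1$, the only term involving both points is $\mathbf x^\top m(\mathbf L)\mathbf y/\sigma^2$. The endpoint law of the bridge from $p_0$ to $p_1$ is therefore

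$$\pi^{\mathbf M}=\operatorname*{argmax}_{\pi\in\Pi(p_0,p_1)}\ \mathbb E_\pi[\mathbf x^\top\mathbf M\mathbf y]-\sigma^2\,\mathrm{KL}(\pi\,\|\,p_0\otimes p_1),\qquad\mathbf M=m(\mathbf L),\tag{2}$$

where $\Pi(p_0,p_1)$ is the set of couplings. Between its endpoints the path follows the reference bridge [2], [18]. Its time-$t$ marginal $\pi_t$ is the law of

$$\mathbf x_t=A_t(\mathbf H)\mathbf x+B_t(\mathbf H)\mathbf y+\sigma S_t(\mathbf H)\mathbf z,\tag{3}$$

where $(\mathbf x,\mathbf y)\sim\pi^{\mathbf M}$, the vector $\mathbf z$ is an independent standard Gaussian, and

$$B_t(u)=\frac{\sinh tu}{\sinh u},\qquad A_t=B_{1-t},\qquad S_t(u)^2=\frac{\sinh(tu)\sinh((1-t)u)}{u\sinh u}.$$

We take (2)–(3) as the definition for all $\sigma\ge0$ and all targets, including discrete ones. If $\mathbf M\succ0$, $p_0$ has a density and both laws have second moments, the maximizer exists and is unique. For $\sigma>0$ this follows from compactness and strict concavity. For $\sigma=0$ it is Brenier's theorem [19]: $\mathbf y=T_{\mathbf M}(\mathbf x)$, where $T_{\mathbf M}$ is the unique map pushing $p_0$ to $p_1$ such that $\mathbf MT_{\mathbf M}$ is the gradient of a convex function.

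We assume that

$$p_0=e^{-V},\quad V\in C^\infty,\quad 0\prec\alpha\mathbf I\preceq\nabla^2V\preceq\beta\mathbf I,\qquad\mathbb E_{p_1}[\mathbf y\mathbf y^\top]\preceq\mathbf I.\tag{4}$$

For data with finite second moment, the last condition only fixes the units.

### C. Problem Formulation

We compare signals generated from the same seed. For a matrix $\mathbf G$ with $N$ columns, let

$$\mathcal D_{\mathbf G}(\mathbf M,\widetilde{\mathbf M})=\min\Big\{\mathbb E\|\mathbf G(\mathbf y-\widetilde{\mathbf y})\|:\ (\mathbf x,\mathbf y)\sim\pi^{\mathbf M},\ (\mathbf x,\widetilde{\mathbf y})\sim\pi^{\widetilde{\mathbf M}}\Big\},$$

and let $\mathcal D=\mathcal D_{\mathbf I}$. At zero noise $\mathcal D=\mathbb E\|T_{\mathbf M}(\mathbf x)-T_{\widetilde{\mathbf M}}(\mathbf x)\|$, the mean of the output variation used as the stability metric in the experiments of [3].

**Definition 1.** Let $p_0=\mathcal N(\mathbf 0,\mathbf I)$. The *structural sensitivity* of a filter $h$ is

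$$\mathcal S_N(h)=\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\sup\mathcal D\big(m(\mathbf L),m(\widetilde{\mathbf L})\big).$$

The supremum runs over all graphs on $N$ nodes, their $\varepsilon$-perturbations, all $\sigma\ge0$, and all $p_1$ in (4).

Our goals are to determine $\mathcal S_N(h)$, whose finiteness is not evident, and to minimize it over smoothing filters.

## III. Stability Properties

When the cost in (2) changes, the log-density of the plan moves by a function with zero conditional mean given either endpoint. Such functions satisfy a Poincaré inequality in which the gradient may be centered conditionally on the seed.

**Lemma 1.** *Let $p_0$ satisfy (4). Fix $\mathbf z_1,\dots,\mathbf z_J\in\mathbb R^N$ and $\psi\in\mathbb R^J$, and let $q_j(\mathbf x)\propto\exp(\mathbf x^\top\mathbf z_j-\psi_j)$ be probabilities on $\{1,\dots,J\}$. Draw $(\mathbf x,j)$ from $p_0(d\mathbf x)q_j(\mathbf x)$. Suppose that $r(\mathbf x,j)$ is smooth in $\mathbf x$, that $r$ and $\nabla r$ are square integrable, and that $\mathbb E[r\mid\mathbf x]=\mathbb E[r\mid j]=0$. Then*

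$$\alpha\,\mathbb E[r^2]\le\mathbb E\big\|\nabla r-\mathbb E[\nabla r\mid\mathbf x]\big\|^2 .$$

*Proof.* See Appendix A.

The centering is what makes the powers of $\sigma$ cancel in the next result.

**Theorem 1.** *Assume (4). For $\mathbf M,\widetilde{\mathbf M}\succ0$, put $\boldsymbol\Delta=\widetilde{\mathbf M}-\mathbf M$ and $\mathbf Q=\frac12(\mathbf M^{-1}+\widetilde{\mathbf M}^{-1})$. For every $\sigma\ge0$ and every $\mathbf G$,*

$$\mathcal D_{\mathbf G}(\mathbf M,\widetilde{\mathbf M})\le\sqrt{\frac\beta\alpha\,\operatorname{tr}(\mathbf G\mathbf Q\mathbf G^\top)\,\operatorname{tr}(\boldsymbol\Delta\mathbf Q\boldsymbol\Delta)}.\tag{5}$$

*Proof.* See Appendix B.

Some condition on the source is needed. If $p_0$ and $p_1$ are uniform on $\{\pm\mathbf e_1\}$ and $\{\pm\mathbf e_2\}$, the matrices $\mathbf I\pm\delta(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top)$ select opposite zero-noise couplings, however small $\delta>0$ is.

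We now return to graphs and take $p_0=\mathcal N(\mathbf 0,\mathbf I)$ from here on. Define

$$\Lambda(h)=\sup_{\substack{\lambda,\mu\in[0,2]\\\lambda\ne\mu}}\ \frac{\lambda+\mu}2\,\big|m[\lambda,\mu]\big|\,\sqrt{\bar w\,w(\mu)}.\tag{6}$$

Our main result says that this number determines the sensitivity of the bridge.

**Theorem 2.** *For every filter $h$ and every $N\ge6$,*

$$\frac{N\Lambda(h)}{60}\le\mathcal S_N(h)\le N\Lambda(h).$$

*Moreover, for every $\varepsilon\le1$, every $\varepsilon$-perturbation, every $\sigma\ge0$ and every $p_1$ in (4),*

$$\mathcal D\big(m(\mathbf L),m(\widetilde{\mathbf L})\big)\le N\big(\Lambda(h)\,\varepsilon+3\bar w\operatorname{Lip}(m)\,\varepsilon^2\big).\tag{7}$$

*The lower bound holds already for $\sigma=0$ and for perturbations with $\mathbf R=\mathbf 0$ that preserve the edge set and all degrees.*

*Proof.* See Appendix C.

Signals in (4) have typical norm at most $\sqrt N$. On that scale the sensitivity is of order $\sqrt N\Lambda(h)$, so the factor $\sqrt N$ familiar from [3], [6] cannot be removed for bridges. The filter enters through $h/\sinh h$, and its depth $\max|h|$ enters exponentially through $\bar w$.

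Stability of the endpoints carries over to the time-$t$ marginals studied in [3].

**Proposition 1.** *For all $t\in[0,1]$,*

$$W_1(\pi_t,\widetilde\pi_t)\le t\,\mathcal D\big(m(\mathbf L),m(\widetilde{\mathbf L})\big)+(1+\sigma/4)\,\|h(\widetilde{\mathbf L})-h(\mathbf L)\|_F .$$

*Proof.* See Appendix D.

The exponential dependence on depth does not require large graphs, elaborate targets or infinitesimal errors.

**Proposition 2.** *Take $\sigma=0$ and $h(\lambda)=-\kappa\lambda$. Let $\mathbf L$ and $\widetilde{\mathbf L}$ come from the three-node path with edge weights $(1,1)$ and $(1+\delta,1-\delta)$, where $\delta=\kappa^2e^{-\kappa}$. Let $p_1$ be uniform on the two unit eigenvectors of $\mathbf L$ with eigenvalue $2$. As $\kappa\to\infty$, the probability that the two bridges generate opposite signals from the same seed tends to $1/2$, and*

$$\liminf_{\kappa\to\infty}\ \kappa\,W_1(\pi_{1-1/\kappa},\widetilde\pi_{1-1/\kappa})>0.6 .$$

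*Proof.* See Appendix E.

These lower bounds apply to every architecture that learns the bridge accurately. If a generator is within $\tau$ of the zero-noise bridge map in $L^1(p_0)$ on both graphs, its mean output variation is at least $\mathcal D-2\tau$.

## IV. Minimax Reference Filters

### A. Smoothing Constraint and Depth

Fix $\eta\in(0,2/e]$. Following [3], call a filter *admissible* if $h(0)=0$ and

$$h(\lambda)\le\min\big\{0,\tfrac12\log(\eta/\lambda)\big\},\qquad0<\lambda\le2.\tag{8}$$

The noiseless reference then maps every unit signal to one of Dirichlet energy at most $\eta$. Put

$$a=\tfrac12\log\frac2\eta,\qquad\Theta(b)=\frac12\Big(\frac{\sinh b}b-1\Big).$$

For well-behaved filters, the depth alone determines $\Lambda$ up to a constant.

**Lemma 2.** *Let $h(0)=0$ and $b=\max|h|$. Then $\Theta(b)\le\Lambda(h)\le\bar w\,C_{\rm IL}(m)$. If $h\in C^1$ and $\lambda|h'(\lambda)|\le c|h(\lambda)|$ on $[0,2]$, then $\Lambda(h)\le(1+4c)\Theta(b)$.*

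*Proof.* See Appendix F.

### B. Optimal Value and Explicit Constructions

Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$. Using the Fejér kernel, define the polynomial of order $K$

$$h_K(\lambda)=-\Big(a+\frac3{e\eta K^2}\Big)\left[1-\Big(1-\frac\lambda2\Big)\frac{1-\mathsf T_K(1-\lambda)}{K^2\lambda}\right].\tag{9}$$

**Theorem 3.**

1. *The minimum of $\Lambda$ over admissible filters is exactly $\Theta(a)$.*
2. *Every admissible polynomial of order at most $K$ has $\Lambda\ge\Theta\big(\max\{a,\frac1{e\eta K^2}\}\big)$. The filter (9) is admissible and has $\Lambda(h_K)\le21\,\Theta\big(a+\frac3{e\eta K^2}\big)$.*
3. *The filters $-b[1-(1-\lambda/2)^K]$ of [3] have $\Theta(b)\le\Lambda\le5\Theta(b)$, and admissibility forces $b\ge1/(e\eta K)$. For heat diffusion ($K=1$), the smallest admissible $b$ is $1/(e\eta)$.*

*Proof.* See Appendix G.

Together with Theorem 2 this gives, with absolute constants,

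$$\inf_{h\text{ admissible}}\mathcal S_N(h)\asymp\frac N{\sqrt\eta\,\log(2/\eta)},\qquad\inf_{\text{admissible heat filters}}\mathcal S_N(h)\asymp N\eta\,e^{1/(e\eta)}.\tag{10}$$

The price of smoothing is thus polynomial in $1/\eta$, whereas the optimal value $a/2$ of the criterion in [3] is logarithmic.

The explicit filters of [3] do attain the minimax rate once $b=a$. That paper guarantees this from an order of about $(2/\eta)\log\log(2/\eta)$. The filter (9) attains the rate at $K=\lceil\eta^{-1/2}\rceil$, an order at which the family of [3] still has $\Lambda$ exponential in $\eta^{-1/2}$.

It is remarked in [3] that heat diffusion would be optimal for the criterion used there if perturbations were measured by $\|\widetilde{\mathbf L}-\mathbf L\|_2$. For the bridge it is not. The examples in Theorem 2 have $\|\widetilde{\mathbf L}-\mathbf L\|_2\le2\varepsilon$, so heat diffusion remains exponentially sensitive. In contrast, (5) and (15) below give $\mathcal D\le N\bar w\operatorname{Lip}(m)\|\widetilde{\mathbf L}-\mathbf L\|_2$. By Markov's inequality, this coefficient is $O(N\eta^{-3/2})$ for (9) with $K=\lceil\eta^{-1/2}\rceil$.

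## V. Numerical Illustration

The table evaluates the formulas above; no training is involved. The first two tolerances are those used in [3].

| $\eta$ | $C_{\rm IL}$, heat | $\min C_{\rm IL}$ | $\Lambda$, heat (lower bound) | $\min\Lambda$ |
|---|---|---|---|---|
| 0.1 | 3.7 | 0.75 | 2.1 | 0.21 |
| 0.04 | 9.2 | 0.98 | 267 | 0.39 |
| 0.01 | 36.8 | 1.32 | $6.4\times10^{13}$ | 0.83 |

## VI. Conclusion

The topological Schrödinger bridge from Gaussian noise is Lipschitz stable in the graph, for arbitrary data of bounded second moment and uniformly in the noise level. Its worst-case sensitivity is $N\Lambda(h)$ up to an absolute constant. The choice of reference filter separates polynomial from exponential dependence on the smoothing tolerance.

These results concern the exact bridge of each graph. Its terminal law is always $p_1$, so graph errors affect the intermediate laws and the assignment of signals to seeds. Flow matching with an independent coupling, used in the experiments of [3], learns a different process and is not covered. The upper bounds hold at finite $\varepsilon$, while the matching lower bound for a general filter is a worst-case statement to first order in $\varepsilon$.

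## Appendix A: Proof of Lemma 1

We use Hörmander's duality method, as in [14]. Assume $J\ge2$, since otherwise $r=0$. Let $\mathcal H$ be the Hilbert space of square integrable functions $U(\mathbf x,j)$ with $\mathbb E[U\mid\mathbf x]=0$. Let $\mathcal H_c$ consist of its smooth, compactly supported elements. Put

$$\boldsymbol\zeta=\nabla\log q_j=\mathbf z_j-\mathbb E[\mathbf z_j\mid\mathbf x],\qquad\Gamma_{kl}=\mathbb E[\zeta_k\zeta_l\mid\mathbf x]=-\partial_l\zeta_k .$$

For smooth $U\in\mathcal H$, differentiating $\mathbb E[U\mid\mathbf x]=0$ gives $\mathbb E[\partial_kU\mid\mathbf x]=-\mathbb E[\zeta_kU\mid\mathbf x]$. Hence the operators

$$D_kU=\partial_kU+\mathbb E[\zeta_kU\mid\mathbf x],\qquad D_k^*U=-\partial_kU+(\partial_kV-\zeta_k)U$$

preserve $\mathcal H_c$, and $DU=\nabla U-\mathbb E[\nabla U\mid\mathbf x]$. Integration by parts shows that they are adjoint. The $D_k$ commute, because $D_kD_lU$ is the conditional centering of $\partial_k\partial_lU$.

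*Step 1: a Bochner inequality.* Write $\equiv$ for equality up to a function of $\mathbf x$ alone, and let $X=(-\partial_k+\partial_kV-\zeta_k)\partial_lU$. Then

$$D_lD_k^*U\equiv X+(\partial_k\partial_lV+\Gamma_{kl})U,\qquad D_k^*D_lU\equiv X-\zeta_k\mathbb E[\zeta_lU\mid\mathbf x].$$

It follows that

$$D_lD_k^*U=D_k^*D_lU+(\partial_k\partial_lV+\Gamma_{kl})U+\zeta_k\mathbb E[\zeta_lU\mid\mathbf x],\tag{11}$$

with exact equality because every term has zero conditional mean.

Let $\mathcal A=\sum_kD_k^*D_k$. For $U\in\mathcal H_c$ write $U_k=D_kU$ and $\mathbf U=(U_1,\dots,U_N)^\top$. Let $(\boldsymbol\zeta',\mathbf U')$ be a conditionally independent copy of $(\boldsymbol\zeta,\mathbf U)$ given $\mathbf x$. Inserting (11) in $\|\mathcal AU\|^2=\sum_{k,l}\langle D_lD_k^*U_k,U_l\rangle$ gives

$$\|\mathcal AU\|^2=\sum_{k,l}\|D_kD_lU\|^2+\mathbb E[\mathbf U^\top\nabla^2V\,\mathbf U]+\mathbb E\big[(\boldsymbol\zeta'^\top\mathbf U)^2+(\boldsymbol\zeta'^\top\mathbf U)(\boldsymbol\zeta^\top\mathbf U')\big].$$

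By symmetry the last term equals $\frac12\mathbb E(\boldsymbol\zeta'^\top\mathbf U+\boldsymbol\zeta^\top\mathbf U')^2\ge0$. This is a real form of the classical Nakano semipositivity of the tangent bundle of projective space. Therefore

$$\|\mathcal AU\|^2\ge\alpha\|DU\|^2.\tag{12}$$

*Step 2: $r$ lies in the closure of $\mathcal A\mathcal H_c$.* Let $F\in\mathcal H$ be orthogonal to $\mathcal A\mathcal H_c$. Use the coordinates $v_j(\mathbf x)=F(\mathbf x,j)-F(\mathbf x,J)$, $j<J$. In them $D_k$ acts as $\partial_k$, and the inner product has the smooth positive definite weight $\mathbf g=e^{-V}(q_i\delta_{ij}-q_iq_j)_{i,j<J}$. Thus $\sum_k\partial_k(\mathbf g\,\partial_k\mathbf v)=0$ in distributions. After multiplication by $\mathbf g^{-1}$ the principal part is the Laplacian, so $F$ is smooth.

For a smooth cutoff $\chi(\mathbf x)$, the identity $\langle DF,D(\chi^2F)\rangle=0$ gives $\|\chi DF\|\le2\|F\nabla\chi\|$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ yields $DF=0$. So $\mathbf v$ is constant, and $F$ is a function of $j$ plus a square integrable function of $\mathbf x$. By hypothesis $r\perp F$, which proves the claim.

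*Step 3: duality.* By (12), for $U\in\mathcal H_c$,

$$\langle r,\mathcal AU\rangle=\langle Dr,DU\rangle\le\alpha^{-1/2}\|Dr\|\,\|\mathcal AU\|.$$

Letting $\mathcal AU\to r$ gives $\|r\|\le\alpha^{-1/2}\|Dr\|$. ∎

## Appendix B: Proof of Theorem 1

In Steps 1–3, assume $\sigma>0$ and $p_1=\sum_{j\le J}\nu_j\delta_{\mathbf y_j}$ with all $\nu_j>0$. Let $\mathbf M_s=\mathbf M+s\boldsymbol\Delta$ for $s\in[0,1]$.

*Step 1: the speed of the plan.* On $\{\psi_J=0\}$, the function

$$\psi\mapsto\int\log\sum_je^{\mathbf x^\top\mathbf M_s\mathbf y_j/\sigma^2-\psi_j}\,p_0(d\mathbf x)+\sum_j\nu_j\psi_j$$

is smooth and coercive, with positive definite Hessian. Its minimizer $\psi(s)$ is smooth in $s$ by the implicit function theorem. Let $q_j^s(\mathbf x)\propto\exp(\mathbf x^\top\mathbf M_s\mathbf y_j/\sigma^2-\psi_j(s))$. Stationarity says that $\int q_j^s\,dp_0=\nu_j$. The coupling $p_0q^s$ is $\pi^{\mathbf M_s}$, because on $\Pi(p_0,p_1)$ the objective in (2) equals a constant minus $\sigma^2\mathrm{KL}(\pi\|p_0q^s)$.

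Under this coupling, set

$$\bar{\mathbf y}=\mathbb E[\mathbf y\mid\mathbf x],\qquad\mathbf C_s=\sigma^{-2}\,\mathbb E\operatorname{Cov}(\mathbf y\mid\mathbf x),\qquad r=\partial_s\log q_j^s(\mathbf x).$$

Both marginals are constant in $s$, so $\mathbb E[r\mid\mathbf x]=\mathbb E[r\mid j]=0$. The functions $r$ and $\nabla r$ grow at most linearly, and $\nabla r-\mathbb E[\nabla r\mid\mathbf x]=\boldsymbol\Delta(\mathbf y-\bar{\mathbf y})/\sigma^2$. Lemma 1 gives

$$\mathbb E[r^2]\le\frac{\operatorname{tr}(\boldsymbol\Delta\mathbf C_s\boldsymbol\Delta)}{\alpha\sigma^2}.\tag{13}$$

*Step 2: the conditional covariance.* The Jacobian of $\bar{\mathbf y}$ is $\operatorname{Cov}(\mathbf y\mid\mathbf x)\mathbf M_s/\sigma^2$. Integration by parts gives

$$\mathbf C_s\mathbf M_s=\mathbb E[\mathbf y\,\nabla V(\mathbf x)^\top],\qquad\mathbb E[\nabla V\nabla V^\top]=\mathbb E\nabla^2V\preceq\beta\mathbf I.$$

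By Cauchy–Schwarz and (4), $\|\mathbf C_s\mathbf M_s\|_2\le\sqrt\beta$. The symmetric matrix $\mathbf M_s^{1/2}\mathbf C_s\mathbf M_s^{1/2}$ is similar to $\mathbf C_s\mathbf M_s$, so its eigenvalues are at most $\sqrt\beta$. Since the matrix inverse is convex,

$$\mathbf C_s\preceq\sqrt\beta\,\mathbf M_s^{-1}\preceq\sqrt\beta\big[(1-s)\mathbf M^{-1}+s\widetilde{\mathbf M}^{-1}\big],\qquad\int_0^1\mathbf C_s\,ds\preceq\sqrt\beta\,\mathbf Q.\tag{14}$$

*Step 3: integration in $s$.* For each $\mathbf x$ and each $1$-Lipschitz $f$,

$$\Big|\partial_s\sum_jq_j^sf(\mathbf G\mathbf y_j)\Big|=\big|\mathbb E[r\,(f(\mathbf G\mathbf y)-f(\mathbf G\bar{\mathbf y}))\mid\mathbf x]\big|\le\mathbb E\big[|r|\,\|\mathbf G(\mathbf y-\bar{\mathbf y})\|\ \big|\ \mathbf x\big].$$

Integrate in $s$, apply Kantorovich–Rubinstein duality for each $\mathbf x$, and average over $\mathbf x$. Since $\mathbb E\|\mathbf G(\mathbf y-\bar{\mathbf y})\|^2=\sigma^2\operatorname{tr}(\mathbf G\mathbf C_s\mathbf G^\top)$, Cauchy–Schwarz and (13) give

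$$\mathcal D_{\mathbf G}\le\alpha^{-1/2}\int_0^1\sqrt{\operatorname{tr}(\mathbf G\mathbf C_s\mathbf G^\top)\operatorname{tr}(\boldsymbol\Delta\mathbf C_s\boldsymbol\Delta)}\,ds .$$

Cauchy–Schwarz in $s$ and (14) now give (5).

*Step 4: general $p_1$ and $\sigma\ge0$.* Take increasing finite partitions of $\mathbb R^N$ that generate the Borel sets. Let $\mathbf y^{(n)}$ be the conditional mean of $\mathbf y\sim p_1$ given the $n$th partition, which has $J_n$ cells. Then $\mathbf y^{(n)}\to\mathbf y$ in $L^2$, and its law satisfies (4) by Jensen's inequality. If $\sigma>0$, put $\sigma_n=\sigma$. Otherwise choose $\sigma_n>0$ with $\sigma_n^2\log J_n\to0$.

Let $\pi_n$ solve (2) for these data. The image of $\pi^{\mathbf M}$ under $(\mathbf x,\mathbf y)\mapsto(\mathbf x,\mathbf y^{(n)})$ is a competitor. Its KL term is a mutual information, so it is at most $\log J_n$ and at most that of $\pi^{\mathbf M}$. Hence the lower limit of the optimal values is at least the optimal value of (2).

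The sequence $\pi_n$ is tight. Along a weakly convergent subsequence the bilinear term converges, by uniform integrability. The KL term is nonnegative and jointly lower semicontinuous. Thus every limit point solves (2), and $\pi_n\to\pi^{\mathbf M}$. The same holds for $\widetilde{\mathbf M}$.

Finally, the optimal triples $(\mathbf x,\mathbf y,\widetilde{\mathbf y})$ for the approximate problems are tight, and any limit is feasible for $\mathcal D_{\mathbf G}$. The cost is continuous and nonnegative, so (5) passes to the limit. ∎

## Appendix C: Proof of Theorem 2

### Upper bound

Let $\mathbf V,\widetilde{\mathbf V}$ be orthonormal eigenbases of $\mathbf L,\widetilde{\mathbf L}$, with eigenvalues $\lambda_j,\widetilde\lambda_i$. Write $\{\mathbf X\}_{ij}=(\widetilde{\mathbf V}^\top\mathbf X\mathbf V)_{ij}$. For any $f$,

$$\{f(\widetilde{\mathbf L})-f(\mathbf L)\}_{ij}=f[\widetilde\lambda_i,\lambda_j]\,\{\widetilde{\mathbf L}-\mathbf L\}_{ij},\tag{15}$$

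where the divided difference is set to $0$ at equal eigenvalues. In particular, $f$ is $\operatorname{Lip}(f)$-Lipschitz in Frobenius norm on symmetric matrices.

With $\mathbf M=m(\mathbf L)$ and $\widetilde{\mathbf M}=m(\widetilde{\mathbf L})$, we have $\operatorname{tr}\mathbf Q\le N\bar w$ and

$$\operatorname{tr}(\boldsymbol\Delta\mathbf Q\boldsymbol\Delta)=\sum_{i,j}\frac{w(\widetilde\lambda_i)+w(\lambda_j)}2\,\{\boldsymbol\Delta\}_{ij}^2 .$$

Rewrite (1) as $\widetilde{\mathbf L}-\mathbf L=\frac12(\widetilde{\mathbf L}\mathbf E+\mathbf E\mathbf L)+\mathbf R'$, where $\mathbf R'=\mathbf R-\frac12(\widetilde{\mathbf L}-\mathbf L)\mathbf E$. Since $\|\widetilde{\mathbf L}-\mathbf L\|_2\le3\varepsilon$, we have $\|\mathbf R'\|_2\le3\varepsilon^2$. By (15),

$$\{\boldsymbol\Delta\}_{ij}=m[\widetilde\lambda_i,\lambda_j]\Big(\frac{\widetilde\lambda_i+\lambda_j}2\{\mathbf E\}_{ij}+\{\mathbf R'\}_{ij}\Big).$$

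The triangle inequality and (6) give

$$\sqrt{\bar w\operatorname{tr}(\boldsymbol\Delta\mathbf Q\boldsymbol\Delta)}\le\Lambda(h)\|\mathbf E\|_F+\bar w\operatorname{Lip}(m)\|\mathbf R'\|_F .$$

Use $\|\cdot\|_F\le\sqrt N\|\cdot\|_2$ and Theorem 1 with $\alpha=\beta=1$. This proves (7).

### Lower bound

Fix $\lambda,\mu,\omega\in(0,2)$ with $m(\lambda)\ne m(\mu)$ and $m(\omega)\le m(\mu)$. Put

$$\vartheta=\sqrt{m(\omega)/m(\mu)}\le1,\qquad n=\lfloor N/6\rfloor.$$

All asymptotics below are as $\theta\downarrow0$ with these parameters fixed.

*Step 1: the graphs.* Let

$$\mathbf P(s)=\begin{pmatrix}1-s/2&s/2\\ s/2&1-s/2\end{pmatrix}.$$

A *block* is the six-node graph with weights $(\mathbf P(\lambda)\otimes\mathbf P(\mu))\oplus\mathbf P(\omega)$. Take $n$ disjoint blocks, and give each remaining node a unit self-loop. All degrees are $1$, so $\mathbf L=\mathbf I-\mathbf W$. Each block carries orthonormal eigenvectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$ of $\mathbf L$ with eigenvalues $\lambda,\mu,\omega$. The first two live on the four-node component and are orthogonal to constants.

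Let $\mathbf O$ rotate the plane of $\mathbf e_1,\mathbf e_2$ by $\theta$ in every block. The matrix $\mathbf O\mathbf W\mathbf O^\top$ is symmetric with unit row sums. It differs from $\mathbf W$ only on the four-node components, where all weights stay positive for small $\theta$. So $\widetilde{\mathbf L}=\mathbf O\mathbf L\mathbf O^\top$ is the normalized Laplacian of a graph with the same edges and degrees.

On each rotated plane $\mathbf L$ is positive definite, so (1) can be solved entrywise in the eigenbasis with $\mathbf R=\mathbf 0$. This gives

$$\varepsilon:=\|\mathbf E\|_2=\frac{2|\lambda-\mu|}{\lambda+\mu}\,\theta+O(\theta^2).\tag{16}$$

*Step 2: the target.* In each block put $x_i=\mathbf e_i^\top\mathbf x$ and $u=x_2/\vartheta+x_3$. Let $\lfloor u\rceil$ be the integer nearest to $u$, and let $s(u)=\lfloor u\rceil-u$. Define $T(\mathbf x)$ as the sum over blocks of

$$\tfrac23\Big[\big(x_2+\tfrac\vartheta2s(u)\big)\mathbf e_2+\big(x_3+\tfrac12s(u)\big)\mathbf e_3\Big],$$

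and let $p_1$ be the law of $T(\mathbf x)$. The blocks are independent and centered. Within a block, any unit linear functional has $L^2$ norm at most $\frac23(1+\frac{\sqrt2}4)<1$. So (4) holds.

Let $\Psi$ be a primitive of $\lfloor\cdot\rceil$, which is convex. Direct differentiation shows that $\mathbf MT$ is the gradient of the sum over blocks of

$$\tfrac13m(\omega)\Big[\Psi(x_2/\vartheta+x_3)+\tfrac12(x_2/\vartheta-x_3)^2\Big].$$

This function is convex, so $T=T_{\mathbf M}$ at $\sigma=0$.

*Step 3: the perturbed map.* In each block $\widetilde{\mathbf M}\mathbf e_3=m(\omega)\mathbf e_3$ and $\widetilde{\mathbf M}\mathbf e_2=\hat m\,(\cos\phi\,\mathbf e_2+\sin\phi\,\mathbf e_1)$, where

$$\hat m=m(\mu)+O(\theta^2),\qquad|\phi|=\frac{|m(\lambda)-m(\mu)|}{m(\mu)}\,\theta+O(\theta^2).\tag{17}$$

Obtain $\widehat{\mathbf M}$ from $\mathbf M$ by changing its eigenvalue on each $\mathbf e_2$ to $\hat m$. Let $\mathbf x\mapsto\mathbf x'$ rotate each plane so that $x_2'=x_2\cos\phi+x_1\sin\phi$. Then $\mathbf x^\top\widetilde{\mathbf M}\mathbf y=\mathbf x'^\top\widehat{\mathbf M}\mathbf y$ for all $\mathbf y$ in the support of $p_1$. The rotation preserves $p_0$, so uniqueness gives $T_{\widetilde{\mathbf M}}(\mathbf x)=T_{\widehat{\mathbf M}}(\mathbf x')$. By Theorem 1, $\mathcal D(\mathbf M,\widehat{\mathbf M})=O(\theta^2)$. Hence

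$$\mathcal D(\mathbf M,\widetilde{\mathbf M})\ge\mathbb E\|T(\mathbf x')-T(\mathbf x)\|-O(\theta^2).$$

*Step 4: counting jumps.* In one block let $u'=x_2'/\vartheta+x_3$, $d=u'-u$ and $\bar u=(u+u')/2$. The variables $u,u'$ are jointly Gaussian with equal variances, so $d$ and $\bar u$ are independent. Also $\operatorname{Var}\bar u\to1+\vartheta^{-2}\ge2$.

The sum of a unimodal density over a translate of $\mathbb Z$ differs from $1$ by at most its maximum. So the density of $\bar u$ modulo $1$ is within $(4\pi)^{-1/2}+o(1)$ of $1$. Up to a null set, $\lfloor u\rceil\ne\lfloor u'\rceil$ exactly when $\bar u$ is within $|d|/2$ of $\mathbb Z+\frac12$. The probability $p$ of such a jump is therefore $O(\theta)$, and for small $\theta$,

$$p\ge\Big(1-\frac1{\sqrt{4\pi}}-o(1)\Big)\sqrt{\frac2\pi}\,\frac{|\phi|}\vartheta\ge0.57\,\frac{|\phi|}\vartheta .$$

A jump occurs in some block with probability $1-(1-p)^n=np+O(\theta^2)$. On that event, the $\mathbf e_3$ coordinate of that block shows that

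$$\|T(\mathbf x')-T(\mathbf x)\|\ge\tfrac13\big(1-\max_{\rm blocks}|d|\big).$$

By Cauchy–Schwarz, the maximum contributes $O(\theta^{3/2})$ to the expectation on this event. Using (16) and (17),

$$\mathcal S_N(h)\ge0.19\,n\lim_{\theta\downarrow0}\frac{|\phi|}{\vartheta\varepsilon}=0.19\,n\,\frac{\lambda+\mu}2\,\big|m[\lambda,\mu]\big|\sqrt{w(\mu)w(\omega)}.$$

Take the supremum over $\omega$, and then over $\lambda,\mu$. Endpoints are reached by continuity. Since $n\ge N/11$, we get $\mathcal S_N(h)\ge N\Lambda(h)/60$. ∎

## Appendix D: Proof of Proposition 1

The function $\ell(u)=\coth u-1/u$ increases from $0$ to $1$ on $(0,\infty)$. The functions in (3) are even, and for $u>0$,

$$(\log B_t)'=t\ell(tu)-\ell(u),\qquad(\log S_t^2)'=t\ell(tu)+(1-t)\ell((1-t)u)-\ell(u).$$

Both expressions lie in $[-1,0]$. Hence $0\le B_t\le t$ and $S_t\le\frac12$, and $A_t,B_t,S_t$ have Lipschitz constants at most $1-t$, $t$ and $\frac14$.

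Use an optimal triple $(\mathbf x,\mathbf y,\widetilde{\mathbf y})$ and a common $\mathbf z$ in (3). With tildes denoting evaluation at $h(\widetilde{\mathbf L})$,

$$\widetilde{\mathbf x}_t-\mathbf x_t=\widetilde B_t(\widetilde{\mathbf y}-\mathbf y)+(\widetilde A_t-A_t)\mathbf x+(\widetilde B_t-B_t)\mathbf y+\sigma(\widetilde S_t-S_t)\mathbf z .$$

If $\mathbb E\mathbf v\mathbf v^\top\preceq\mathbf I$, then $\mathbb E\|\mathbf X\mathbf v\|\le\|\mathbf X\|_F$. Apply this and the remark after (15) to the last three terms. ∎

## Appendix E: Proof of Proposition 2

Let $\mathbf c=(0,1,0)^\top$ and $\mathbf l=(1,0,1)^\top/\sqrt2$. The eigenvalues $0,1,2$ of $\mathbf L$ have eigenvectors

$$\mathbf v_0=(\mathbf l+\mathbf c)/\sqrt2,\qquad\mathbf v_1=(1,0,-1)^\top/\sqrt2,\qquad\mathbf v_2=(\mathbf l-\mathbf c)/\sqrt2.$$

The perturbed Laplacian is the conjugate of $\mathbf L$ by a rotation of the first and third coordinates through the small angle $\theta$ with $\sin2\theta=\delta$. In the rotated eigenbasis,

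$$\widetilde{\mathbf M}\mathbf v_2=-\frac{1-\cos\theta}2\,\widetilde{\mathbf v}_0\pm\rho(\kappa)\frac{\sin\theta}{\sqrt2}\,\widetilde{\mathbf v}_1+\rho(2\kappa)\frac{1+\cos\theta}2\,\widetilde{\mathbf v}_2 .$$

The coefficients have orders $\kappa^4e^{-2\kappa}$, $\kappa^3e^{-2\kappa}$ and $\kappa e^{-2\kappa}$. So the direction of $\widetilde{\mathbf M}\mathbf v_2$ tends to $-\mathbf v_0$. With $g_i=\mathbf v_i^\top\mathbf x$, the optimal maps are

$$T_{\mathbf M}(\mathbf x)=\operatorname{sgn}(g_2)\mathbf v_2,\qquad T_{\widetilde{\mathbf M}}(\mathbf x)=\operatorname{sgn}(\mathbf x^\top\widetilde{\mathbf M}\mathbf v_2)\mathbf v_2\longrightarrow-\operatorname{sgn}(g_0)\mathbf v_2 .$$

Since $g_0$ and $g_2$ are independent, the first claim follows.

At $t=1-1/\kappa$ we have $A_t(0)=1/\kappa$, $A_t(2\kappa)\to0$ and $B_t(2\kappa)\to e^{-2}$. The perturbed matrices in (3) differ from the nominal ones by $O(\theta)=o(1/\kappa)$. The function $f(\boldsymbol\xi)=|\mathbf v_0^\top\boldsymbol\xi+e^2\mathbf v_2^\top\boldsymbol\xi/\kappa|$ has Lipschitz constant tending to $1$. In $L^1$,

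$$\kappa f(\mathbf x_t)\to|g_0+\operatorname{sgn}g_2|,\qquad\kappa f(\widetilde{\mathbf x}_t)\to|g_0-\operatorname{sgn}g_0|.$$

The limiting expectations differ by $\mathbb E\min\{|g_0|,1\}>0.6$. ∎

## Appendix F: Proof of Lemma 2

If $b=0$ there is nothing to prove. For the lower bound, take $\lambda=0$ in (6) and let $\mu$ maximize $|h|$. The value is $\frac12(1-1/\bar w)\bar w=\Theta(b)$. The bound $\Lambda\le\bar w\,C_{\rm IL}(m)$ follows from $w\le\bar w$.

The product formula $\rho(u)=\prod_{k\ge1}(1+u^2/(\pi^2k^2))^{-1}$ shows that $\rho$ is a decreasing, log-convex function of $u^2$. By convexity, $|u\rho'(u)|\le2(1-\rho(u))$. Under the hypothesis on $h'$, this gives $\lambda|m'(\lambda)|\le2c(1-1/\bar w)$. For $\lambda<\mu$, the mean value theorem yields

$$\frac{\lambda+\mu}2|m[\lambda,\mu]|=\frac{|m(\lambda)-m(\mu)|}2+\lambda|m[\lambda,\mu]|\le\Big(\frac12+2c\Big)\Big(1-\frac1{\bar w}\Big).$$

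Multiplying by $\bar w$ gives the claim. ∎

## Appendix G: Proof of Theorem 3

We use Markov's inequality: a polynomial of degree at most $K$ bounded by $1$ on $[-1,1]$ has derivative bounded by $K^2$ there.

*Part 1.* Constraint (8) at $\lambda=2$ gives $\max|h|\ge a$, so $\Lambda\ge\Theta(a)$ by Lemma 2. For equality, define $h\le0$ by

$$m(\lambda)=\rho(a)+(1-\rho(a))(1-\lambda/\eta)_+^2 .$$

Then $h(0)=0$ and $h=-a$ on $[\eta,2]$, so $h$ is admissible.

Let $f(x)=(1-x)_+^2$ and consider $(x+y)|f[x,y]|$. For $0\le x<y\le1$ it equals $(x+y)(2-x-y)\le1$. For $x<1<y$ it is at most $1-x^2$, and for $x,y\ge1$ it vanishes. So $C_{\rm IL}(m)\le(1-\rho(a))/2$, and Lemma 2 gives $\Lambda\le\Theta(a)$.

*Part 2, lower bound.* Let $h$ be an admissible polynomial of order at most $K$, with $b=\max|h|$. It takes values in $[-b,0]$, so $|h'|\le K^2b/2$ on $[0,2]$. Constraint (8) gives $h(e\eta)\le-\frac12$, and $h(0)=0$. Hence $b\ge1/(e\eta K^2)$. Also $b\ge a$, and Lemma 2 applies.

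*Part 2, construction.* Write $h_K(\lambda)=-b\,g(x)$, with $b=a+3/(e\eta K^2)$ and $x=\lambda/2=\sin^2\theta$. Then

$$g=1-\gamma^2,\qquad\gamma=\frac{\sin K\theta}{K\tan\theta},$$

so $0\le g\le1$, $g(0)=0$ and $g(1)=1$.

For all $u>0$ we have $\sin^2u\le3u^2/(3+u^2)$. For $u<\pi$ this follows from the series $\csc^2u=u^{-2}+\frac13+\cdots$, whose coefficients are positive. For $u\ge\pi$ the right side exceeds $1$. Since $K\theta\le K\tan\theta$ and $\tan^2\theta\ge x$, we get $\gamma^2\le3/(3+K^2x)$, that is,

$$g(x)\ge\frac{K^2x}{3+K^2x}.\tag{18}$$

For $x\in[\eta/2,1]$ it follows that

$$\frac{\frac12\log(2x/\eta)}{g(x)}\le a+\frac3{K^2}\max_{y>0}\frac{\log(2y/\eta)}{2y}=b .$$

Thus $h_K$ is admissible.

Differentiating gives

$$xg'(x)=\Big(\frac{\sin K\theta}{K\sin\theta}\Big)^2-\gamma\cos K\theta,$$

so $|xg'|\le2$. Markov's inequality gives $|g'|\le K^2$ on $[0,1]$. By (18), $|xg'|\le\min\{2,K^2x\}\le5g$. Lemma 2 with $c=5$ gives $\Lambda(h_K)\le21\,\Theta(b)$.

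*Part 3.* Here $-h$ is concave and nondecreasing, and vanishes at $0$. So Lemma 2 applies with $c=1$. Since $-h(\lambda)\le bK\lambda/2$, constraint (8) at $\lambda=e\eta$ forces $b\ge1/(e\eta K)$. For $K=1$ this condition is also sufficient, because $\max_{\lambda>0}\lambda e^{-b\lambda}=1/(eb)$. ∎
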